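\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gnep}{GNEP}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\G{\mathcal{G}}
\def\M{\mathcal{M}}
\def\id{\mathrm{id}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\app}{\rightsquigarrow}

\begin{document}

\title{Sequential Stability of Generalized Nash Equilibria via the Fixed Point Index:
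All Limit Sets and a Sharp Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the payoffs and the feasible mappings of a generalized Nash game converge continuously, limits of equilibria are equilibria, but some equilibria of the limit game may be missed. This paper determines which sets of equilibria can arise in the limit, for games with concave payoffs and convex feasible sets. Suppose that every player faces at least three rival variables, as happens whenever there are four or more players. Then the limits of the equilibrium sets are exactly the closed sets of equilibria that meet every isolated set of nonzero fixed point index. In particular, an isolated component survives all approximations if and only if its index is nonzero. The threshold is sharp: for every other choice of the players' dimensions, the description fails for some game. For strictly concave games it holds with exactly two exceptions, namely two players with two variables each and three players with one variable each. In both we construct an isolated equilibrium of index zero that no approximation removes. We give applications to the lower stability of generalized Nash equilibria and to essential equilibria of games with fixed strategy sets.
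\end{abstract}

\section{Introduction}\label{sec:1}

The equilibria of a generalized Nash game are the common points of the graphs of the best response mappings, and each of these mappings solves a parametric optimization problem. Berge's maximum theorem and its perturbed versions are therefore the basic tools for studying how equilibria depend on the data.

Since the data are never known exactly, one wants to know which equilibria can be trusted. Cotrina, Fierro and L\'opez~\cite{CFL26} proved a sequential version of Berge's theorem. They deduced that, under continuous convergence of payoffs and feasible mappings, every cluster point of equilibria is an equilibrium; see also~\cite{MS08,RW19}. At the end of~\cite[Section~4.1]{CFL26} they ask whether every equilibrium is in turn a limit of equilibria, and they recall from~\cite{MR99} that this can fail. The problem that remains is to say which equilibria survive every approximation and, more generally, which sets of equilibria occur as limits.

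For fixed points of a continuous map the answer is classical. Following Fort~\cite{Fo50} and Kinoshita~\cite{Ki52}, O'Neill~\cite{ON53} showed that the fixed point index is the only obstruction to removing or relocating fixed points by a small perturbation; see~\cite{Mc18} for multifunctions. For games, the theory of essential equilibria~\cite{Ca10,WJ62,Yu99} shows that all equilibria of a generic game are stable, and a nonzero index is known to be sufficient for stability. The converse does not follow from O'Neill's theorem. A best response cannot depend on the player's own strategy, whereas the maps produced by fixed point theory do.

In finite games, a component of index zero can survive all perturbations of the payoff matrices~\cite{HH02}. Govindan and Wilson~\cite{GW05} recovered the index criterion by allowing duplicate strategies, and Govindan, Laraki and Pahl~\cite{GLP23} obtained an analogue of O'Neill's theorem in that setting. They avoid the dependence on a player's own strategy by enlarging the game, so that another player chooses a copy of that strategy. Further converse results for classes of finite games appear in~\cite{Pa26,PP25}. We know of no such characterization for continuous or generalized games in given strategy spaces.

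We solve the problem for concave games, without adding variables, whenever each player faces at least three rival variables. The possible limits are then exactly the closed sets of equilibria meeting every isolated set of nonzero index (Theorem~\ref{thm:main}). No smoothness, interiority or finiteness is assumed. The proof removes the dependence on a player's own strategy one scalar equation at a time. The other equations define a curve, and a generic curve is embedded by its projection onto three or more rival variables. Along that curve the player's own strategy can thus be read from those of the rivals.

We also find exactly the dimensions in which this description is valid (Theorem~\ref{thm:sharp}). For concave games the threshold cannot be lowered in any case. For strictly concave games the description holds unless every player faces exactly two rival variables. In those exceptional cases, an isolated equilibrium can be removable as a fixed point of the best response map and still survive every approximation of the game.

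Section~\ref{sec:2} collects the notation and the tools from degree theory, and reduces the problem to one about best responses. Section~\ref{sec:3} contains the two theorems and the counterexamples. Section~\ref{sec:4} treats the question raised in~\cite{CFL26} and games with fixed strategy sets. Section~\ref{sec:5} concludes.

\section{Notation and preliminaries}\label{sec:2}

We follow the terminology of~\cite{CFL26,RW09}. The closed unit ball is $\B$, and $\dist(C,D)$ is the infimum of the distances between points of $C$ and points of $D$. Limits of sets are taken in the sense of Painlev\'e--Kuratowski. For functions or multifunctions, $\Psi^k\stackrel{c}{\to}\Psi$ means that $\Psi^k(y^k)\to\Psi(y)$ whenever $y^k\to y$. A multifunction is outer semicontinuous (osc) if its graph is closed, and uniformly bounded if its range is bounded. A sequence of multifunctions is eventually uniformly bounded (eub) if, from some index on, all ranges lie in one bounded set.

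Each player $\nu$ in a finite set $N$ chooses $x_\nu\in\R^{n_\nu}$. We put
\[
n:=\sum\nolimits_{\nu\in N}n_\nu\qquad\text{and}\qquad d_\nu:=n-n_\nu,
\]
and write $x=(x_\nu,x_{-\nu})\in\R^n$. Thus $d_\nu$ is the number of \emph{rival variables} of player $\nu$. The list $(n_\nu)_{\nu\in N}$, up to order, is the \emph{format}. Graphs of mappings $\R^{d_\nu}\tos\R^{n_\nu}$ are regarded as subsets of $\R^n$.

\begin{quote}
{\sc Assumption:} There are at least two players, and $n_\nu\ge1$ for every $\nu\in N$.
\end{quote}

\begin{definition}
A family $\G=\{\theta_\nu,X_\nu\}_{\nu\in N}$ is a \emph{(strictly) concave game} if, for every $\nu$,
\begin{itemize}
\item $\theta_\nu\colon\R^n\to\R$ is continuous, and (strictly) concave in $x_\nu$;
\item $X_\nu\colon\R^{d_\nu}\tos\R^{n_\nu}$ is continuous and uniformly bounded, with nonempty compact convex values.
\end{itemize}
An \emph{approximation} of $\G$ is a sequence of concave games $\G^k=\{\theta^k_\nu,X^k_\nu\}_{\nu\in N}$ of the same format such that $\theta^k_\nu\stackrel{c}{\to}\theta_\nu$, $X^k_\nu\stackrel{c}{\to}X_\nu$ and $\{X^k_\nu\}$ is eub, for every $\nu$.
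\end{definition}

The best responses and the set of generalized Nash equilibria of $\G$ are
\[
S_\nu(x_{-\nu}):=\argmax_{x_\nu\in X_\nu(x_{-\nu})}\theta_\nu(x_\nu,x_{-\nu})
\qquad\text{and}\qquad
\gnep(\G):=\bigcap\nolimits_{\nu\in N}\gph S_\nu .
\]
Most of our arguments involve only the best responses.

\begin{definition}
A \emph{reply system} is a family $S=(S_\nu)_{\nu\in N}$ of osc, uniformly bounded mappings $S_\nu\colon\R^{d_\nu}\tos\R^{n_\nu}$ with nonempty convex values. We identify it with the multifunction $x\mapsto\prod_\nu S_\nu(x_{-\nu})$, whose fixed point set is $\Fix S=\bigcap_\nu\gph S_\nu$. A single-valued, hence continuous, reply system is a \emph{reply map}. We write $S^k\app S$ if $\{S^k_\nu\}$ is eub and $\limsup_k\gph S^k_\nu\subset\gph S_\nu$ for every $\nu$.
\end{definition}

By Berge's theorem, the best responses of a concave game form a reply system. We shall use three known results.

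\begin{proposition}\label{prop:known}
\begin{description}
\item[$(a)$] {\rm\cite[Theorem~3.1$(a)$]{CFL26}} If $\{\G^k\}$ is an approximation of $\G$, then the best responses satisfy $S^k\app S$.
\item[$(b)$] {\rm\cite{Ce69}} For every reply system $S$ and $\varepsilon>0$ there is a reply map $f$ such that $\gph f_\nu\subset\gph S_\nu+\varepsilon\B$ for all $\nu$.
\item[$(c)$] {\rm\cite{Br60}} Let $D\subset\R^\ell$ be nonempty, compact and convex, and let $g\colon[a,b]\times D\to D$ be continuous. Then $\{(s,x)\colon g(s,x)=x\}$ contains a compact connected set that meets both $\{a\}\times D$ and $\{b\}\times D$.
\end{description}
\end{proposition}

We denote by $\deg(F,U)$ the Brouwer degree of $F$ on a bounded open set $U$ at the value $0$, extended to convex-valued mappings as in~\cite{CL69,Mc18}. A set $C\subset\Fix S$ is \emph{isolated} if it is both open and closed in $\Fix S$. Its \emph{index} is
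\[
\ind C:=\deg(\id-S,U),
\]
where $U$ is any bounded open set with $U\cap\Fix S=C$ and $\partial U\cap\Fix S=\emptyset$. The following properties are standard.
\begin{description}
\item[(D1)] The index is additive, and $\ind(\Fix S)=1$.
\item[(D2)] If $S^k\app S$, then $\deg(\id-S^k,U)=\ind C$ for large $k$. If this number is nonzero, then $U$ meets $\Fix S^k$.
\item[(D3)] For continuous $\phi$ and $H$, the degree of $(z,y)\mapsto(z-\phi(y),H(z,y))$ around a compact isolated set of zeros equals the degree of $y\mapsto H(\phi(y),y)$ around the projection of that set.
\end{description}

The next form of Hopf's theorem underlies O'Neill's result~\cite{ON53}.

\begin{proposition}\label{prop:hopf}
Let $\ell\ge2$, let $U\subset\R^\ell$ be bounded, open and connected, and let $F^0\colon\mathrm{cl}\,U\to\R^\ell$ be continuous without zeros on $\partial U$. Let $P\subset U$ be finite, possibly empty, and let $(m_p)_{p\in P}$ be integers with sum $\deg(F^0,U)$. Then there is a continuous map $F$, equal to $F^0$ outside a compact subset of $U$, whose zero set is $P$ and whose local degree at each $p$ is $m_p$.
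\end{proposition}

\begin{proof}
Take a compact connected smooth $\ell$-manifold with boundary $Y\subset U$ whose interior contains $P$ and the zeros of $F^0$. Put $F=F^0$ outside $\mathrm{int}\,Y$. On small disjoint balls centered at the points $p$, let $F$ be the radial extension of a sphere map of degree $m_p$. The remaining part $Y'$ of $Y$ is connected, and $F/|F|$ has degree zero on $\partial Y'$. By Hopf's extension theorem~\cite[Chapter~5, Theorem~1.8]{Hi76}, a map of degree zero from the boundary of a compact connected oriented $\ell$-manifold to the $(\ell-1)$-sphere extends over the manifold. Hence $F$ extends over $Y'$ without zeros.
\end{proof}

\begin{definition}
A set $A$ is \emph{admissible} for a reply system $S$ if it is a closed subset of $\Fix S$ that meets every isolated set of nonzero index. For a game, indices and admissibility refer to its best responses. A nonempty closed set $C\subset\gnep(\G)$ is \emph{stable} if $\dist(\gnep(\G^k),C)\to0$ for every approximation $\{\G^k\}$ of $\G$.
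\end{definition}

Admissible sets are nonempty by (D1). That every limit set is admissible is the easy half of our description.

\begin{proposition}\label{prop:nec}
If $S^k\app S$, then $\limsup_k\Fix S^k$ is admissible for $S$.
\end{proposition}

\begin{proof}
This set is closed and lies in every $\gph S_\nu$. Let $C$ be an isolated set of nonzero index, and let $U$ be as above. By (D2), $U$ contains a fixed point of $S^k$ for large $k$. Every cluster point of these fixed points belongs to $C$.
\end{proof}

We close the section with a converse of Proposition~\ref{prop:known}$(a)$. It is a sequential counterpart of the inverse maximum theorems in~\cite{CF22,Ko97}.

\begin{proposition}\label{prop:inverse}
Let $\G$ be a concave game with best responses $S$, and let $f^k\app S$ be reply maps. Then $\G$ has an approximation by strictly concave games $\G^k$ whose best responses are $f^k$.
\end{proposition}

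\begin{proof}
We fix a player, drop the subscript $\nu$, and write $x=(\xi,y)$. For $\lambda>0$, let $\Pi_\lambda(p,y)$ be the unique maximizer of $\theta(\cdot,y)-\lambda|\cdot-p|^2$ over $X(y)$. By Berge's theorem $\Pi_\lambda$ is continuous, and $\Pi_\lambda(p,y)=p$ when $p\in S(y)$. Since $f^k\app S$, for each fixed $\lambda$ we have $f^k(y)-\Pi_\lambda(f^k(y),y)\to0$ uniformly on compact sets. A diagonal argument gives positive numbers $\lambda_k\to0$ such that
\[
h^k(y):=f^k(y)-\Pi_{\lambda_k}(f^k(y),y)\to0
\]
uniformly on compact sets. Define
\[
X^k(y):=X(y)+h^k(y),\qquad
\theta^k(\xi,y):=\theta(\xi-h^k(y),y)-\lambda_k|\xi-h^k(y)-f^k(y)|^2 .
\]
These data form an approximation by strictly concave games. The maximizer of $\theta^k(\cdot,y)$ over $X^k(y)$ is $h^k(y)+\Pi_{\lambda_k}(f^k(y),y)=f^k(y)$.
\end{proof}

\section{Main results}\label{sec:3}

By Propositions~\ref{prop:nec} and~\ref{prop:inverse}, our task is to realize a given admissible set as $\lim_k\Fix f^k$ with reply maps $f^k\app S$. We first construct a map that has the desired fixed points but depends on all variables. We then turn it into a reply map, one coordinate at a time.

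Latin subscripts denote scalar coordinates, and $I_\nu\subset\{1,\dots,n\}$ is the set of coordinates of player $\nu$. For $i\in I_\nu$ we put
\[
\pi_ix:=\bigl(x_{-\nu},\,(x_j)_{j\in I_\nu,\ j<i}\bigr).
\]
Let $Q=[-R,R]^n=Q_\nu\times Q_{-\nu}$. A coordinate $i$ of a map $g\colon Q\to\R^n$ is \emph{settled} if $g_i(x)$ depends only on $\pi_ix$.

A \emph{corridor} is a family of continuous functions $a_i,b_i$ on $Q$, $i=1,\dots,n$, that depend only on $\pi_ix$ and satisfy $-R<a_i<b_i<R$. With it we associate the sets
\begin{align*}
T_\nu&:=\{x\in Q\colon a_i(x)<x_i<b_i(x)\text{ for all }i\in I_\nu\},\qquad W:=\bigcap\nolimits_\nu T_\nu,\\
\M&:=\{g\in C(Q,\R^n)\colon a_i<g_i<b_i\text{ on }Q\text{ for all }i\}.
\end{align*}
The set $T_\nu$ is open in $\R^{n_\nu}\times Q_{-\nu}$, the set $W$ is open in $\R^n$, and $\M$ is open for the uniform norm. Corridors allow us to express closeness to a set-valued best response by separate conditions on the coordinates.

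\begin{proposition}\label{prop:corridor}
Let $S$ be a reply system, let the closure of its range lie in $\mathrm{int}\,Q$, and let $\varepsilon>0$. Then there is a corridor such that
\[
Q\cap\gph S_\nu\subset T_\nu\subset\gph S_\nu+\varepsilon\B\qquad\text{for every }\nu.
\]
\end{proposition}

\begin{proof}
Fix $\nu$, write $x=(\xi,y)$, and number the coordinates of $\xi$ as $1,\dots,m$. Let $\Gamma:=Q\cap\gph S_\nu$ and
\[
G:=\{(\xi,y)\in\R^m\times Q_{-\nu}\colon \dist\bigl(\xi,\mathrm{conv}\,S_\nu(y+\delta\,\mathrm{int}\,\B)\bigr)<\delta\}.
\]
The set $G$ is relatively open, contains $\Gamma$, and has nonempty convex sections over $Q_{-\nu}$. Since $S_\nu$ is upper semicontinuous with compact convex values, every cluster point of points of $G$ as $\delta\to0$ lies in $\Gamma$. We can thus fix $\delta$ so small that $G\subset\Gamma+\varepsilon\B$ and the sections of $G$ lie in $\mathrm{int}\,Q_\nu$.

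Let $\Gamma^j$ and $G^j$ be the projections of $\Gamma$ and $G$ onto the variables $(y,\xi_1,\dots,\xi_j)$. Starting from $D^0:=Q_{-\nu}$, we construct compact sets $D^j$ with $\Gamma^j\subset D^j\subset G^j$. Suppose that $D^{j-1}$ is given. For $\omega\in D^{j-1}$, the section $G^j(\omega)$ is a nonempty open interval that contains the compact, possibly empty, section $\Gamma^j(\omega)$. Call a pair $-R<a<b<R$ suitable at $\omega\in\pi_jQ$ if either $\omega\notin D^{j-1}$, or
\[
\Gamma^j(\omega)\subset(a,b)\quad\text{and}\quad[a,b]\subset G^j(\omega).
\]
The suitable pairs form a nonempty convex set, and a pair suitable at $\omega$ is suitable at all nearby points. A partition of unity therefore gives a continuous suitable pair $(a_j,b_j)$ on $\pi_jQ$. Put
\[
D^j:=\{(\omega,\xi_j)\colon\omega\in D^{j-1},\ a_j(\omega)\le\xi_j\le b_j(\omega)\}.
\]
This completes the induction, and $\Gamma\subset T_\nu\subset D^m\subset G$.
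\end{proof}

The next result is the central step, and the source of the number three.

\begin{proposition}\label{prop:settle}
Fix a corridor and a map $g\in\M$. Let $V_1,\dots,V_r$ be disjoint open subsets of $\mathrm{int}\,Q$ that cover $\Fix g$, with $\deg(\id-g,V_l)\ne0$ for every $l$. Assume that every unsettled coordinate of $g$ belongs to a player with $d_\nu\ge3$. Then there are continuous maps $f_\nu\colon Q_{-\nu}\to Q_\nu$ such that $\gph f_\nu\subset T_\nu$, and the set $\bigcap_\nu\gph f_\nu$ lies in $\bigcup_lV_l$ and meets every $V_l$.
\end{proposition}

\begin{proof}
Let $\M'$ be the set of maps in $\M$ whose fixed points lie in $\bigcup_lV_l$ and that have the same degrees on the sets $V_l$ as $g$. It is open for the uniform norm. We show that an unsettled coordinate $i\in I_\nu$ of a map $g\in\M'$ can be settled without leaving $\M'$ and without unsettling any other coordinate.

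The \emph{allowed variables} of a coordinate $j$ are $\pi_jx$ if $j$ is settled, and all of $x$ otherwise. We keep this designation fixed during the step. By openness, we may assume that each $g_j$ is a polynomial in its allowed variables. Let $\mathcal A$ be the finite-dimensional space of families $\alpha=(\alpha_j)_{j\ne i}$, where $\alpha_j$ is an affine function of the allowed variables of $j$. Consider the compact set
\[
L_\alpha:=\{x\in Q\colon x_j=g_j(x)+\alpha_j(x)\text{ for all }j\ne i\}.
\]
We claim that $x\mapsto x_{-\nu}$ is injective on $L_\alpha$ for almost every $\alpha\in\mathcal A$.

Let $x\ne x'$ be points of $L_\alpha$ with $x_{-\nu}=x'_{-\nu}$, and let $m\in I_\nu$ be the first coordinate in which they differ. Then $\pi_mx=\pi_mx'$. Hence $m$ is unsettled, since otherwise $m\ne i$ and the $m$-th equation would give $x_m=x'_m$.

Fix an unsettled $m\in I_\nu$, and put $q:=\#\{j\in I_\nu\colon j\ge m\}$. The pairs $(x,x')\in\R^{2n}$ with $\pi_mx=\pi_mx'$ and $x_m\ne x'_m$ form a manifold $Z$ of dimension $n+q$. On $Z\times\mathcal A$ we impose the $n-1$ equations of $L_\alpha$ at $x$. At $x'$ we impose the equations with index $j\notin I_\nu$, and those with $j\in I_\nu$, $j\ge m$, $j\ne i$. This makes at least
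\[
(n-1)+d_\nu+(q-1)\ \ge\ n+q+1
\]
equations. For each index $j$ used at $x'$, the variable $x_m$ is allowed, so $\alpha_j(x)$ and $\alpha_j(x')$ can be varied independently. The derivative of the system with respect to $\alpha$ is therefore onto, and its solutions form a manifold of dimension less than $\dim\mathcal A$. The projection of this manifold to $\mathcal A$ is a null set. As there are finitely many choices of $m$, the claim follows.

Choose such an $\alpha$ so small that adding it to $g$ keeps the map in $\M'$. Denote the new map again by $g$, and write $L:=L_\alpha$. The projection $\pi_i$ is injective on $L$, so it is a homeomorphism onto $\pi_iL$. By Tietze's theorem there is a continuous function $\tau\colon\pi_iQ\to(0,1)$ such that
\[
\tilde g_i:=a_i+(\tau\circ\pi_i)(b_i-a_i)
\]
agrees with $g_i$ on $L$. Put $\tilde g_j:=g_j$ for $j\ne i$. Every fixed point of a convex combination of $g$ and $\tilde g$ lies in $L$, where the two maps agree. All these combinations thus have the same fixed points. Hence $\tilde g\in\M'$, and its coordinate $i$ is settled.

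After at most $n$ steps we obtain $g\in\M'$ with all coordinates settled. For given $x_{-\nu}$, the system $x_j=g_j(x)$, $j\in I_\nu$, is then triangular. It has a unique solution $x_\nu=f_\nu(x_{-\nu})$, which depends continuously on $x_{-\nu}$. Since $g\in\M$, we have $\gph f_\nu\subset T_\nu$. Finally, $\bigcap_\nu\gph f_\nu=\Fix g$, and this set meets every $V_l$ because the degrees are nonzero.
\end{proof}

We can now realize all admissible sets.

\begin{proposition}\label{prop:real}
Let $d_\nu\ge3$ for every $\nu$, and let $A$ be admissible for a reply system $S$. Then there are reply maps $f^k\app S$ with $\Fix f^k\to A$.
\end{proposition}

\begin{proof}
Take $\varepsilon$, $Q$ and a corridor as in Proposition~\ref{prop:corridor}. The compact set $E:=\Fix S$ lies in $W$, so it meets only finitely many components $U_1,\dots,U_s$ of $W$. Each $E\cap U_l$ is an isolated set.

We first find a map in $\M$ with the right degrees. By Proposition~\ref{prop:known}$(b)$ and (D2), there is a reply map $f^0$ such that the graph of $f^0_\nu$ over $Q_{-\nu}$ lies in $T_\nu$ for all $\nu$, and
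\begin{equation}\label{eq:degrees}
\Fix f^0\subset\bigcup\nolimits_lU_l,\qquad \deg(\id-f^0,U_l)=\ind(E\cap U_l)\quad\text{for all }l.
\end{equation}
For $x\in Q$ and $j\in I_\nu$, write $\hat x:=(f^0_\nu(x_{-\nu}),x_{-\nu})\in T_\nu$ and define
\[
g^0_j(x):=a_j(x)+\frac{\hat x_j-a_j(\hat x)}{b_j(\hat x)-a_j(\hat x)}\,\bigl(b_j(x)-a_j(x)\bigr).
\]
Then $g^0\in\M$, and $g^0_j(x)=\hat x_j=f^0_j(x)$ whenever $\pi_jx=\pi_j\hat x$. By induction on $j\in I_\nu$, all convex combinations of $f^0$ and $g^0$ have the same fixed points. So~\eqref{eq:degrees} holds for $g^0$ as well.

Next we move the fixed points. Choose a finite $\varepsilon$-dense subset of $A$ that meets every $U_l$ met by $A$. For each of its points, add a second point of the same $U_l$ at distance less than $\varepsilon$, and call the resulting set $P$. If $U_l$ misses $P$, then $\ind(E\cap U_l)=0$, because $A$ is admissible. Otherwise $U_l$ contains at least two points of $P$, and we can assign to the points of $P\cap U_l$ nonzero integers with sum $\ind(E\cap U_l)$.

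Proposition~\ref{prop:hopf} now gives a continuous map $F\colon Q\to\R^n$ with zero set $P$ and nonzero local degrees, which equals $\id-g^0$ outside a compact set $D\subset W$. Take $\lambda_0\in(0,1]$ so small that $a_i(x)<x_i-\lambda_0F_i(x)<b_i(x)$ on $D$ for all $i$. Let $\lambda\colon Q\to[\lambda_0,1]$ be continuous, equal to $\lambda_0$ on $D$ and to $1$ outside $W$, and put
\[
g:=\id-\lambda F .
\]
Outside $W$ we have $g=g^0$. For $x\in W\setminus D$, the point $g(x)$ is a convex combination of $x$ and $g^0(x)$. Hence $g\in\M$.

We apply Proposition~\ref{prop:settle} to $g$ and to disjoint balls of radius less than $\varepsilon$ centered at the points of $P$. We extend the resulting maps $f_\nu$ to $\R^{d_\nu}$ by composing them with the projection onto $Q_{-\nu}$. This gives a reply map $f$ with values in $Q$. Its graphs over the sets $Q_{-\nu}$ lie within $\varepsilon$ of those of $S$, and the Hausdorff distance between $\Fix f$ and $A$ is at most $2\varepsilon$. The range of $f_\nu$ lies within $\varepsilon$ of that of $S_\nu$. Letting $\varepsilon\to0$ and $R\to\infty$ yields the required sequence.
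\end{proof}

Single-valued best responses allow us to treat almost all the remaining formats.

\begin{proposition}\label{prop:real2}
Let $S$ be single-valued, and let the format be different from $(2,2)$ and $(1,1,1)$. Then the conclusion of Proposition~\ref{prop:real} holds for every admissible set $A$.
\end{proposition}

\begin{proof}
The formats not covered by Proposition~\ref{prop:real} are $(2,m)$ with $m\ge3$, $(1,1,m)$ with $m\ge2$, and $(1,m)$ with $m\ge1$. Let $\mu$ be the player with $m$ variables, and write $z=x_\mu$, $y=x_{-\mu}$ and $S(z,y)=(\phi(y),\psi(z,y))$. Put $\Lambda(y):=\psi(\phi(y),y)$. The map $y\mapsto(\phi(y),y)$ is a homeomorphism from $\Fix\Lambda$ onto $\Fix S$, and it preserves indices by (D3). Let $A'\subset\Fix\Lambda$ correspond to $A$.

Suppose first that $y\in\R^2$. We move the fixed points of $\Lambda$ as in the preceding proof, with the bounded open set $\{y\colon|y-\Lambda(y)|<\varepsilon\}$ in place of $W$, and with $\lambda_0|F|<\varepsilon$ on $D$. We obtain a continuous map $\tilde\Lambda=\id-\lambda F$ with $|\tilde\Lambda-\Lambda|<2\varepsilon$. Its fixed points have nonzero indices and form a finite set $P$ within Hausdorff distance $\varepsilon$ of $A'$. On a large cube, consider the corridor $a_i:=S_i-2\varepsilon$, $b_i:=S_i+2\varepsilon$ and the map
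\[
g(z,y):=\bigl(\phi(y),\ \psi(z,y)+\tilde\Lambda(y)-\Lambda(y)\bigr).
\]
Then $g\in\M$. Its fixed points are the points $(\phi(p),p)$ with $p\in P$, and they have nonzero indices by (D3). The coordinates of player $\mu$ are settled, and every other player has at least three rival variables. Proposition~\ref{prop:settle} applies, and we conclude as before.

Suppose now that $y\in\R$. There are two players, so $\psi$ depends only on $z$. Let $J$ be a component of $\R\setminus A'$. If $\Lambda(y)-y$ took both signs on $J$, the fixed points between two such arguments would form an isolated set of index $\pm1$ that misses $A'$. Hence there is $\sigma_J\in\{-1,1\}$ with
\begin{equation}\label{eq:sign}
\sigma_J(\Lambda(y)-y)\ge0\qquad\text{for all }y\in J.
\end{equation}
Define a continuous function by $\sigma(y):=\sigma_J\min\{1,\dist(y,A')\}$ on each $J$ and $\sigma:=0$ on $A'$. For $0<\varepsilon<1$, replace $\psi$ by $\psi+\varepsilon\,\sigma\circ\psi$. The fixed points of the new reply map correspond to the solutions of
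\[
y=u+\varepsilon\sigma(u),\qquad u=\Lambda(y).
\]
Every $y\in A'$ is a solution. If a solution had $u\in J$, then $y\in J$ and $\sigma_J(y-u)>0$, contrary to~\eqref{eq:sign}. So $u\in A'$ and $y=u$. The new fixed point set is therefore exactly $A$, and we let $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\G$ be a concave game that satisfies one of the following conditions:
\begin{description}
\item[$(a)$] $d_\nu\ge3$ for every $\nu\in N$;
\item[$(b)$] the best responses are single-valued, and the format is neither $(2,2)$ nor $(1,1,1)$.
\end{description}
Then, for every set $A\subset\R^n$,
\begin{equation}\label{eq:L}
\gnep(\G^k)\to A\ \text{ for some approximation }\{\G^k\}\text{ of }\G
\quad\Longleftrightarrow\quad A\text{ is admissible}.
\end{equation}
The games $\G^k$ can be chosen strictly concave.
\end{theorem}

\begin{proof}
Implication $(\Rightarrow)$ follows from Propositions~\ref{prop:known}$(a)$ and~\ref{prop:nec}. For $(\Leftarrow)$, apply Proposition~\ref{prop:inverse} to the reply maps given by Proposition~\ref{prop:real} or~\ref{prop:real2}.
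\end{proof}

We now show that every format excluded from Theorem~\ref{thm:main} has to be excluded. We begin with the smallest one.

\begin{example}[Format $(1,1)$]\label{ex:11}
Two players choose $x,y\in[1,4]$ and have zero payoffs. The equilibrium set is the whole square, so
\[
A:=\{(1,2),(2,4),(3,1),(4,3)\}
\]
is admissible. Suppose that $\Fix S^k\to A$ for some reply systems $S^k$. For large $k$, take fixed points $(x_l,y_l)$ of $S^k$, $l=1,\dots,4$, close to these four points. Let $p$ and $q$ be the projections of $\R$ onto $[x_2,x_3]$ and $[y_1,y_4]$. By Kakutani's theorem, the mapping
\[
(x,y)\mapsto p\bigl(x-y+S^k_2(x)\bigr)\times q\bigl(x+y-S^k_1(y)\bigr)
\]
has a fixed point $(x,y)\in[x_2,x_3]\times[y_1,y_4]$. Thus there is $\eta\in S^k_2(x)$ such that either $\eta=y$, or $\eta<y$ and $x=x_2$, or $\eta>y$ and $x=x_3$. As $y_3<y<y_2$, convexity gives $y\in S^k_2(x)$ in all three cases. In the same way $x\in S^k_1(y)$. Letting $k\to\infty$, we find a point of $A$ in $[2,3]^2$, a contradiction. Hence~\eqref{eq:L} fails.
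\end{example}

In the other formats we exhibit a connected isolated set that is stable and has index zero. We use the following test.

\begin{proposition}\label{prop:test}
Let $S$ be a reply system, let $Q_0$ be compact, and put $C:=Q_0\cap\Fix S$. Assume that there is no sequence of reply maps $f^k\app S$ without fixed points in $Q_0$. Then $\dist(\Fix S^k,C)\to0$ whenever $S^k\app S$.
\end{proposition}

\begin{proof}
Since $\limsup_k(Q_0\cap\Fix S^k)\subset C$, it suffices to show that $\Fix S^k$ meets $Q_0$ for large $k$. Suppose that this fails along a subsequence. By Proposition~\ref{prop:known}$(b)$ and compactness, there are reply maps $f^k$ without fixed points in $Q_0$ whose graphs lie within $1/k$ of those of $S^k$. Then $f^k\app S$, a contradiction.
\end{proof}

The games below are specified by prescribing a reply for each coordinate. A prescription $x_i=e_i(x_{-\nu})$ contributes the term $-(x_i-e_i(x_{-\nu}))^2$ to $\theta_\nu$. A prescription $|x_i|\le\rho(x_{-\nu})$ contributes $-\max\{|x_i|-\rho(x_{-\nu}),0\}$. We put $Q_0:=[-10,10]^n$ and $X_\nu\equiv[-M,M]^{n_\nu}$, with $M\ge10$ so large that the prescribed replies are feasible on $Q_0$. The best responses are the prescribed ones truncated to $[-M,M]$, and there is no truncation on $Q_0$. If $f^k\app S$, then $f^k_i\to e_i$ uniformly on $Q_0$ for each coordinate prescribed by an equation. The game is strictly concave when all prescriptions are equations.

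\begin{example}[Formats with $n\ge3$ and some $d_\nu\le2$]\label{ex:arc}
In the $(s,z)$-plane, let $\Gamma$ be the simple polygonal arc with successive vertices
\[
(-2,0),\quad(-1,2),\quad(1,2),\quad(0,-1),\quad(0,-3),\quad(2,0).
\]
Put $\rho(s):=\max\{0,4-2|s|\}$ and $\varphi(s,z):=(s^2-4)\dist((s,z),\Gamma)$. Note that $|z|\le\rho(s)$ on $\Gamma$. We prescribe
\[
|z|\le\rho(s)\qquad\text{and}\qquad s=r-\varphi(r,z),
\]
and complete the game as follows:
\[
\begin{array}{l|l|l|l}
\text{format}&\text{players' variables}&\text{further prescriptions}&\text{abbreviation}\\\hline
(1,m),\ m\ge2& s\,;\ (z,r)& r=s& t:=s+|z|\\
(2,m),\ m\ge2& (s,t)\,;\ (z,r)& r=s,\quad t=r+|z|&\\
(1,1,m),\ m\ge1& s\,;\ t\,;\ z& t=s+|z|& r:=t-|z|
\end{array}
\]
Any additional coordinates of the last player are prescribed to be $0$. In each case, the prescriptions other than the one for $s$ amount to
\begin{equation}\label{eq:surface}
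|z|\le\rho(s),\qquad r=s,\qquad t=s+|z|,
\end{equation}
with the additional coordinates equal to zero. We identify a point satisfying~\eqref{eq:surface} with $(s,z)$. At such a point the remaining prescription reads $\varphi(s,z)=0$. So the equilibria in $Q_0$ form the arc $\Gamma$, which lies in $\mathrm{int}\,Q_0$. By (D2), its index can be computed with the selection $z=0$. By (D3), it is then the degree of $\varphi(\cdot,0)$ on $(-3,3)$. Since $\varphi(\pm3,0)>0$, we have $\ind\Gamma=0$.

To prove stability, suppose that reply maps $f^k\app S$ have no fixed points in $Q_0$. Regard $s\in[-3,3]$ as a parameter. By Proposition~\ref{prop:known}$(c)$, there is a compact connected set $L^k$, reaching from $s=-3$ to $s=3$, on which all fixed point equations of $f^k$ hold except the one for $s$. The sets $L^k$ are eventually bounded, and their cluster points satisfy~\eqref{eq:surface}. Hence $L^k\subset Q_0$ for large $k$, and $s-f^k_s$ has no zero on $L^k$. On $L^k$ this function differs from $\varphi(s,z)$ by $o(1)$. It is positive where $s=-3$, and so it is positive throughout $L^k$. Consequently, all cluster points satisfy $\varphi\ge0$ and lie on the simple arc
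\[
\Gamma^+:=\bigl([-3,-2]\times\{0\}\bigr)\cup\Gamma\cup\bigl([2,3]\times\{0\}\bigr).
\]

Within a small connected open neighborhood of $L^k$, choose a path $\gamma^k$ from $s=-3$ to $s=3$ that stays within $1/k$ of $L^k$ and along which $|z-f^k_z|<1$. Composing it with a retraction onto $\Gamma^+$ moves it by $o(1)$ and gives a path in $\Gamma^+$ from near one end to near the other. Thus $\gamma^k$ has a subpath that stays within $o(1)$ of the edge $[(-1,2),(1,2)]$ and joins its ends up to $o(1)$. It has another such subpath for the edge $[(0,-1),(0,-3)]$.

In the coordinates $(s,t-s)$, these edges become $[-1,1]\times\{2\}$ and $\{0\}\times[1,3]$, which cross. For large $k$ the images of the two subpaths therefore intersect. We obtain two points of $\gamma^k$ with the same $(s,t)$, whose $z$-coordinates are close to $2$ and $-2$. But $f^k_z$ depends only on $(s,t)$, and $|z-f^k_z|<1$ at both points. This is a contradiction, so $\Gamma$ is stable by Proposition~\ref{prop:test}.
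\end{example}

The last two examples are strictly concave, and the stable set is a single point. The degree used in the first one is modeled on the linking numbers of lifts in a covering space, which obstruct a two-component link from bounding disjoint discs; see~\cite{KY79}. No result from link theory is needed.

\begin{example}[Format $(2,2)$]\label{ex:22}
The players choose $x,y\in\mathbb C$. For $x=\varrho e^{\mathrm i\alpha}$, define the continuous functions
\[
p(x):=\sqrt{\varrho/2}\;e^{\cos2\alpha+2\mathrm i\alpha},\qquad
q(x):=\sqrt{\varrho/2}\;e^{-\cos2\alpha-\mathrm i\alpha},\qquad w:=p+q.
\]
Then $p$ is even, $q$ is odd, and $2p(x)q(x)=x$. Moreover, $w=q\,(1+e^{2\cos2\alpha+3\mathrm i\alpha})$. The loop $\alpha\mapsto e^{2\cos2\alpha+3\mathrm i\alpha}$ crosses the negative real axis twice at $-e^{-1}$ and once at $-e^2$, always counterclockwise. It thus avoids $-1$ and winds once around it. Since $q$ has winding number $-1$, the function $w$ vanishes only at $0$ and has winding number $0$.

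As $p^2+q^2$ is even, there is a continuous function $\psi$ with $\psi(x^2)=-p(x)^2-q(x)^2$. We prescribe
\[
x=\psi(y)\qquad\text{and}\qquad y=x^2 .
\]
We have $x-\psi(x^2)=w(x)^2$. So the origin is the only equilibrium in $Q_0$, and its index is $0$ by (D3).

Suppose that reply maps $(\psi^k,\phi^k)\app S$ have no fixed points in $Q_0$. For large $k$, the function $x-\psi^k(\phi^k(x))$ has no zero on the closed unit disc. It therefore has a continuous square root $w^k$ there, and $(w^k)^2\to w^2$ uniformly. Choose the signs so that $w^k(1)\to w(1)$. By connectedness, $w^k/w\to1$ uniformly on each annulus $\delta\le|x|\le1$. Since $|w^k|\to|w|$ uniformly and $w(0)=0$, it follows that $w^k\to w$ uniformly on the disc.

For $a,b\in\mathbb C$ with $|a|,|b|\le1/2$, put
\[
\Theta^k(a,b):=\bigl(w^k(a+b)+w^k(a-b),\ \phi^k(a+b)-\phi^k(a-b)\bigr).
\]
This map has no zero. Indeed, $x=w^k(x)^2+\psi^k(\phi^k(x))$, so a zero would satisfy $a+b=a-b$. Then $b=0$ and $w^k(a)=0$, which is impossible.

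On the other hand, $\Theta^k$ converges uniformly to
\[
\Theta(a,b)=\bigl(w(a+b)+w(a-b),\ 4ab\bigr).
\]
Where $ab=0$, the first component equals $2w(a)+2p(b)$. Hence the origin is the only zero along the linear homotopy from $\Theta$ to $(2w(a)+2p(b),4ab)$. The functions $w$ and $p$ have winding numbers $0$ and $2$, so they can be deformed into $|a|^2$ and $b^2$ through functions that vanish exactly at $0$. Thus $\Theta$ has the same degree as $(|a|^2+b^2,ab)$. Under the latter map, the preimages of $(-\varepsilon^2,0)$ are $(0,\pm\mathrm i\varepsilon)$, and at both the derivative is complex linear and invertible. The degree is therefore $2$, and $\Theta^k$ has a zero for large $k$. This contradiction shows that the origin is stable.
\end{example}

\begin{example}[Format $(1,1,1)$]\label{ex:111}
The players choose $s,t,z\in\R$. Put
\[
h(s,\tau):=s-|s+2\tau|+|s-2\tau|,\qquad\varphi(s,z):=|z|-|s+3z|,
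\]
and prescribe
\[
s=t-|z|-\varphi(t-|z|,z),\qquad t=s+|z|,\qquad z=h(s,t-s).
\]
Denote the right-hand sides by $e=(e_s,e_t,e_z)$. After eliminating $t$, the equations become $\varphi(s,z)=0$ and $H(s,z):=z-h(s,|z|)=0$. The function $h(s,1)$ equals $s+4$ for $s\le-2$, equals $-s$ for $|s|\le2$, and equals $s-4$ for $s\ge2$. So the zero set of $H$ consists of six rays, numbered $1,\dots,6$, through
\[
(-5,-1),\quad(-3,1),\quad(-1,1),\quad(1,-1),\quad(3,-1),\quad(5,1).
\]
Away from the origin, $H$ is a nonzero linear function in a sector around each ray. The function $\varphi$ is positive on rays $2$ and $5$, and negative on the other four. Hence the origin is the only fixed point of $e$. By (D3), its index is the degree of $(\varphi,H)$. Since $\varphi$ is even, $H$ is odd, and $-\id$ preserves the orientation of the plane, this degree equals its negative. The index is therefore $0$.

Suppose that reply maps $f^k\app S$ have no fixed points in $Q_0$. Take a continuous function $\chi\colon\R^2\to[0,1]$ equal to $1$ on $[-1,1]^2$ and to $0$ outside $[-2,2]^2$, and put $g_\nu:=e_\nu+\chi\cdot(f^k_\nu-e_\nu)$. By positive homogeneity, $|x-e(x)|\ge c|x|$ for some $c>0$. So for large $k$, every fixed point of $g$ lies in $[-1,1]^3$, where $g=f^k$. Thus $g$ has no fixed point, and $\inf_x|x-g(x)|>0$.

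This inequality persists under small uniform changes of $g$. We may therefore assume that each $g_\nu-e_\nu$ is piecewise affine with compact support. The function $(s,z)\mapsto z-g_z(s,g_t(s,z))$ is then piecewise affine with finitely many pieces, and it equals $H$ outside a bounded set. After adding a small generic constant to $g_z$, the set
\[
L:=\gph g_t\cap\gph g_z
\]
is a polygonal one-dimensional manifold without boundary, closed in $\R^3$. It has exactly six ends, whose $(s,z)$-projections are parallel to the six rays and on which $t=s+|z|$. Its three unbounded components join these ends in pairs. The function $s-g_s$ has no zero on $L$, and far out on each end it has the sign of $\varphi$. Hence end $2$ is paired with end $5$.

Since $L$ lies in both graphs, its projections to the $(s,z)$-plane and to the $(s,t-s)$-plane are proper embeddings. The pairing is thus noncrossing in both planes. In the first plane the cyclic order of the ends is $1,2,3,6,5,4$, so end $3$ is paired with end $6$. In the second the order is $1,2,3,4,5,6$, so end $3$ is paired with end $4$. This contradiction shows that the origin is stable.
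\end{example}

Together with Theorem~\ref{thm:main}, these examples give a complete classification of the formats.

\begin{theorem}\label{thm:sharp}
Fix a format.
\begin{description}
\item[$(a)$] Equivalence~\eqref{eq:L} holds for all concave games of this format if and only if $d_\nu\ge3$ for every $\nu$. In every other format with $n\ge3$, some concave game has a stable isolated arc of equilibria of index zero.
\item[$(b)$] Equivalence~\eqref{eq:L} holds for all strictly concave games of this format if and only if the format is neither $(2,2)$ nor $(1,1,1)$. In each of these two formats, some strictly concave game has a stable isolated equilibrium of index zero.
\end{description}
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. If $C$ is a stable connected isolated set of index zero, then $\gnep(\G)\setminus C$ is admissible but is not a limit set, so~\eqref{eq:L} fails. A player with $d_\nu\le2$ has rivals of dimensions $(1)$, $(2)$ or $(1,1)$. Examples~\ref{ex:11} and~\ref{ex:arc} therefore cover all the formats needed in $(a)$. Part $(b)$ follows from Examples~\ref{ex:22} and~\ref{ex:111}.
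\end{proof}

\begin{remark}
\begin{enumerate}
\item The condition in $(a)$ holds whenever there are at least four players. The two formats in $(b)$ are exactly those with $d_\nu=2$ for every $\nu$.
\item By Proposition~\ref{prop:hopf}, the equilibria in Examples~\ref{ex:22} and~\ref{ex:111} can be removed by arbitrarily small perturbations of the best response map, if these may depend on all variables. Stability as an equilibrium is thus strictly weaker than stability as a fixed point.
\end{enumerate}
\end{remark}

\section{Applications}\label{sec:4}

We first return to the question of~\cite{CFL26}. We then consider games in which only the payoffs are perturbed.

\subsection{Lower stability of generalized Nash equilibria}

\begin{theorem}\label{thm:stable}
Let $\G$ satisfy the hypothesis of Theorem~\ref{thm:main}, and put $E:=\gnep(\G)$. Then
\begin{description}
\item[$(a)$] A nonempty closed set $C\subset E$ is stable if and only if every neighborhood of $C$ contains an isolated set of nonzero index.
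\item[$(b)$] A nonempty connected isolated set is stable if and only if its index is nonzero. If $E$ has finitely many components, the minimal stable sets are the components of nonzero index.
\item[$(c)$] The inclusion $E\subset\liminf_k\gnep(\G^k)$ holds for every approximation if and only if every nonempty relatively open subset of $E$ contains an isolated set of nonzero index. If $E$ has finitely many components, this means that $E$ is finite and every equilibrium has nonzero index.
\end{description}
\end{theorem}

\begin{proof}
$(a)$ Sufficiency follows from (D2). If an open neighborhood $V$ of $C$ contains no isolated set of nonzero index, then $E\setminus V$ is admissible. By Theorem~\ref{thm:main} it is a limit set, so $C$ is not stable.

$(b)$ A connected isolated set has a neighborhood that contains no other nonempty isolated set, and $(a)$ applies. If there are finitely many components, the isolated sets are the unions of components. By $(a)$ and (D1), a closed set is then stable exactly when it contains a component of nonzero index.

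$(c)$ The inclusion holds for every approximation exactly when every point of $E$ is stable. Now use $(a)$ and $(b)$.
\end{proof}

\subsection{Stability of Nash equilibria with fixed strategy sets}

The theory of essential equilibria~\cite{Ca10,WJ62,Yu99} usually keeps the strategy sets fixed. Let each $K_\nu\subset\R^{n_\nu}$ be compact and convex with nonempty interior, and put $K:=\prod_\nu K_\nu$. Let $\mathcal P$ be the class of continuous payoff profiles $\theta=(\theta_\nu)$ on $K$ that are quasiconcave in each player's own variable, or else the class of those that are concave in it. We write $\mathrm{NEP}(\theta)$ for the set of Nash equilibria. Composing the best responses with the projections onto the sets $K_{-\nu}$ gives a reply system $S$, which defines indices and admissible sets.

\begin{theorem}\label{thm:nep}
Let $\theta\in\mathcal P$, and assume condition $(a)$ or $(b)$ of Theorem~\ref{thm:main}. A set $A$ is the limit of $\mathrm{NEP}(\theta^k)$ for some $\theta^k\in\mathcal P$ converging uniformly to $\theta$ if and only if $A$ is admissible. Consequently, Theorem~\ref{thm:stable} holds for this class of perturbations.
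\end{theorem}

\begin{proof}
Uniform convergence of the payoffs implies $S^k\app S$, so necessity follows from Proposition~\ref{prop:nec}.

Conversely, let $A$ be admissible, and take reply maps $f^k\app S$ with $\Fix f^k\to A$. We may assume that $0\in\mathrm{int}\,K$. Let $Q$ be a cube containing $2K$ and the ranges of the maps $f^k$. Since $\sup_{x\in Q}\dist(f^k(x),K)\to0$, for large $k$ there are numbers $\mu_k\in[1,2]$ with $\mu_k\to1$ and $f^k(Q)\subset\mu_kK$. The maps $\tilde f^k(x):=f^k(\mu_kx)/\mu_k$ send $K$ into $K$. They satisfy $\tilde f^k\app S$, and their fixed point sets $\mu_k^{-1}\Fix f^k\subset K$ converge to $A$.

For $(\xi,y)\in K_\nu\times K_{-\nu}$, define
\[
\theta^k_\nu(\xi,y):=\min\Bigl\{\theta_\nu(\xi,y),\ \theta_\nu(\tilde f^k_\nu(y),y)-\tfrac1k|\xi-\tilde f^k_\nu(y)|^2\Bigr\}.
\]
Then $\theta^k\in\mathcal P$, and $\tilde f^k_\nu(y)$ is the unique maximizer of $\theta^k_\nu(\cdot,y)$. Because $\tilde f^k\app S$, we have $\theta_\nu(\tilde f^k_\nu(y),y)\to\max_{K_\nu}\theta_\nu(\cdot,y)$ uniformly in $y$. Hence $\theta^k\to\theta$ uniformly, and $\mathrm{NEP}(\theta^k)\to A$.
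\end{proof}

The examples of Section~\ref{sec:3} have fixed strategy sets, and their proofs use only $S^k\app S$. So the restrictions on the format are sharp here as well. Applying Theorem~\ref{thm:nep} to mixed extensions gives a characterization of the index that uses nonlinear perturbations in place of the duplicate strategies of~\cite{GLP23,GW05}.

\begin{corollary}
Consider a finite game in which player $\nu$ has $m_\nu\ge2$ pure strategies, and assume that $\sum_{\mu\ne\nu}(m_\mu-1)\ge3$ for every $\nu$. A component of mixed equilibria has nonzero index if and only if it is stable under uniform approximation of the expected payoffs by continuous functions that are concave in each player's own mixed strategy.
\end{corollary}

\begin{proof}
The mixed strategies of player $\nu$ form a convex body of dimension $m_\nu-1$. The equilibrium set is semialgebraic, so it has finitely many components, and each is isolated. Apply Theorem~\ref{thm:nep}.
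\end{proof}

\section{Conclusions}\label{sec:5}

For concave generalized Nash games in which every player faces at least three rival variables, we have described all limits of equilibrium sets under continuous convergence of the data. A closed set is such a limit exactly when it satisfies the outer inclusion of~\cite{CFL26} and meets every isolated set of nonzero index. This identifies the stable sets of equilibria and the games whose whole equilibrium set is recovered along every approximation.

We have also determined the exact range of formats in which the description is valid, both for concave and for strictly concave games. Outside that range, the independence of a best response from the player's own strategy creates obstructions that the index does not detect. We have not described all limit sets in those formats, and finding a complete family of obstructions for them remains open.

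\end{document}
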